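# A Sharp Worst-Case Exponent for Simulation-Based Bayesian Inference with Binary Response Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Permutation counting (Christensen, 2024) turns simulations from a prior into posterior inference for binary response data. We find the leading term in the logarithm of the number of simulations it needs, in the worst case over priors, when the $n$ responses are generated by the Bayesian model itself. There is a constant $\gamma$, with $0.89<\gamma<3.22$, such that the following holds for every $\delta>0$. For any prior, $\exp\{(\gamma+\delta)n^{1/3}\}$ simulations suffice for permutation counting to recover the marginal likelihood and the posterior mean. Conversely, if the thresholds are distinct, any algorithm that learns about the prior from at most $\exp\{(\gamma-\delta)n^{1/3}\}$ draws fails at both tasks for some prior, which may depend on $n$ and on the algorithm. The lower bound keeps the same constant if the algorithm may draw from the posterior given data sets of its own choosing, provided that no such data set contains both left and right censored observations. For the Beta quantile pyramid prior with equally spaced thresholds, permutation counting needs $\exp\{n^{1/3+o(1)}\}$ simulations.

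**MSC2020 subject classifications:** Primary 62N01, 65C05; secondary 62B10, 68Q17.

**Keywords:** Bayesian nonparametrics, current status data, permutation counting, importance sampling, oracle lower bounds, channel capacity.

## 1 Introduction

In bioassay, sensitivity testing and current status studies, each latent variable is compared with a threshold and only the outcome of the comparison is recorded. Every observation is then censored, some from the left and some from the right.

Bayesian nonparametrics is well equipped for data that are exact or censored on one side. The Dirichlet process is conjugate for exact data (Ferguson, 1973), and the Beta process for right censored data (Hjort, 1990). A common way to handle other censoring patterns is to reduce them to such tractable cases, by successive substitution sampling (Doss, 1994) or sequential imputation (Kong et al., 1994). Christensen (2024) proposed a method that asks much less of the model. It simulates latent samples from the prior, and weights each by the fraction of its rearrangements that reproduce the responses. He proved that the resulting estimators converge and that the weights are computable in polynomial time, and suggested that adaptive or sequential proposals might be more efficient. Christensen and Moen (2023) gave a faster implementation.

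These papers control the cost of one weight, but do not bound the number of weights required. General theory gives part of the answer. Chatterjee and Diaconis (2018) showed that the logarithm of the sample size needed in importance sampling is a Kullback–Leibler divergence, provided the log weights concentrate. Entropy methods (Haussler and Opper, 1997; Yang and Barron, 1999) point to the order $n^{1/3}$ for the information that $n$ observations carry about a monotone function. Mathé and Novak (2007) proved that simple importance sampling is essentially optimal over an unstructured class of target densities. None of these results gives a sharp exponent for permutation counting, or applies to algorithms that can condition the prior.

Here we prove matching upper and lower bounds. Permutation counting succeeds for every prior with $\exp\{(\gamma+o(1))n^{1/3}\}$ simulations, where $\gamma$ is defined through a Gaussian channel with monotone input. No algorithm achieves a smaller constant for all priors, even when it is handed a perfect posterior sampler for exact and one-sided censored data. Thus, in the worst case over priors, reductions to tractable censoring patterns cannot improve on the exponent of permutation counting.

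The upper bound rests on two facts. The responses carry at most $(\gamma+o(1))n^{1/3}$ nats of information about the latent distribution, and using permutation weights in place of the likelihood adds at most $\log(n+1)$. The lower bound combines random coding (Shannon, 1948) with a hybrid argument of the kind used for unstructured search (Bennett et al., 1997). Its new ingredient is a family of decoy distributions. These have negligible prior mass, but they outweigh the true distribution under any one-sided query that the algorithm is likely to make.

Section 2 describes the model and states the two theorems. Section 3 develops the information bounds. Section 4 proves the upper bound and treats quantile pyramids, and Section 5 proves the lower bound. Section 6 discusses the scope of the results.

## 2 Construction

### 2.1 Model

Let $P\sim\Pi$ be a random distribution on $[0,\infty)$ with cdf $F$. Given $P$, let $x_1,\dots,x_n$ be independent with law $P$. We observe $y_i=\mathbb 1\{x_i\le t_i\}$ at known thresholds $0<t_1\le\dots\le t_n$. The likelihood, the marginal likelihood and the posterior mean are
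$$
L(F;y)=\prod_{i=1}^nF(t_i)^{y_i}\{1-F(t_i)\}^{1-y_i},\qquad Z(y)=\int L(F;y)\,\mathrm d\Pi,\qquad \bar F=\mathbb E[F\mid y].
$$
Unless we say otherwise, $y$ is generated by this model, so that it has mass function $Z$. Limits are taken as $n\to\infty$, and the prior and the thresholds may depend on $n$. We write $\|f\|_n^2=n^{-1}\sum_if(t_i)^2$, and $C$ for constants that do not depend on $n$.

Let $W(x;y)$ be the fraction of the $n!$ rearrangements of $x$ that produce the responses $y$. This is the weight $w(x;\mathcal B)/n!$ of Christensen (2024). Let $(P^{(s)},x^{(s)})$, $s=1,\dots,T$, be independent copies of $(P,x)$, independent of $y$. The permutation counting estimators of $Z(y)$ and of the posterior mean of $\theta=\theta(P)$ are
$$
\hat Z_T=\frac1T\sum_{s=1}^TW(x^{(s)};y),\qquad 
\hat\theta_T=\frac{\sum_s\theta(P^{(s)})W(x^{(s)};y)}{\sum_sW(x^{(s)};y)},
$$
with $0/0=0$. We write $\hat F_T$ when $\theta=(F(t_1),\dots,F(t_n))$.

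A natural benchmark is the nonparametric maximum likelihood estimator $F^{\rm ML}$, which is the isotonic regression of $y$ (Ayer et al., 1955). Its squared risk in $\|\cdot\|_n$ is at most $Cn^{-2/3}$, uniformly over cdfs and thresholds (Zhang, 2002). Hence, for every prior,
$$
\mathbb E\|F^{\rm ML}-\bar F\|_n^2+\mathbb E\|\bar F-F\|_n^2=\mathbb E\|F^{\rm ML}-F\|_n^2\le Cn^{-2/3}.\tag{2.1}
$$
So $\bar F$ can be approximated to order $n^{-1/3}$ without looking at the prior. The computational task is to do better than this.

### 2.2 One-sided oracles

For the lower bound we take distinct thresholds. They divide $[0,\infty)$ into the *cells*
$$
E_1=[0,t_1],\qquad E_i=(t_{i-1},t_i]\quad(2\le i\le n),\qquad E_{n+1}=(t_n,\infty).
$$
Let $\mu$ be the standard exponential distribution. A *histogram* is a distribution whose density with respect to $\mu$ is constant on each cell. The lower bound will only need priors on histograms.

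**Definition 2.1.** A *one-sided query* $q$ is a finite data set, of any size, consisting of exact observations $x'_i\ge0$ and of observations censored at points $s_j>0$, all on the same side. Its likelihood is
$$
\ell_q(P)=\prod_i\frac{\mathrm dP}{\mathrm d\mu}(x_i')\prod_j\{1-F(s_j)\}
\qquad\text{or}\qquad
\ell_q(P)=\prod_i\frac{\mathrm dP}{\mathrm d\mu}(x_i')\prod_jF(s_j).
$$
Put $Z_q=\int\ell_q\,\mathrm d\Pi$. If $Z_q=0$, the *one-sided oracle* for $\Pi$ reports this. Otherwise it returns a draw of the entire distribution $P$ from the posterior $\ell_q\,\mathrm d\Pi/Z_q$, together with $\log Z_q+\tau U$. Here $\tau=\exp(-n^{1/4})$ and $U$ is an independent uniform variable on $[-1,1]$.

An *algorithm* receives the thresholds and $y$, and learns about $\Pi$ only by calling the oracle. It may be randomised, may choose its queries adaptively, and has unlimited computing time.

**Example.** The empty query returns a draw from the prior, so permutation counting is an algorithm with $T$ calls. An iteration of successive substitution sampling is one call, with the imputed latent values as exact observations. A step of sequential imputation uses the values imputed so far and one censored observation. Its incremental weight is a ratio of two quantities $Z_q$, which the oracle supplies with relative error $O(\tau)$.

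### 2.3 The exponent

For $r>0$, let $\mathcal M_r$ be the set of nondecreasing functions $h:[0,1]\to[0,r]$. Let $G_h$ be the law of the process $\mathrm dY=h(u)\,\mathrm du+\mathrm dB$ on $[0,1]$, where $B$ is standard Brownian motion.

**Definition 2.2.** Let $c(r)$ be the supremum of the mutual information $I(h;Y)$ over finitely supported distributions of $h\in\mathcal M_r$. Set
$$
\gamma_0=\sup_{r>0}\frac{c(r)}{r^{2/3}},\qquad \gamma=\pi^{2/3}\gamma_0 .
$$

Proposition 3.1 shows that $0.89<\gamma<3.22$.

**Theorem 2.1.** *Let $\delta>0$ and $T\ge\exp\{(\gamma+\delta)n^{1/3}\}$. For any sequence of priors and thresholds, $\hat Z_T/Z(y)\to1$ in probability. For any sequence of square integrable functionals $\theta$ with values in Euclidean spaces,*
$$
\|\hat\theta_T-\mathbb E[\theta\mid y]\|=o_{\mathbb P}(V^{1/2}),\qquad\text{where } V=\mathbb E\|\theta-\mathbb E[\theta\mid y]\|^2 .
$$
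*In particular, $\|\hat F_T-\bar F\|_n=o_{\mathbb P}(n^{-1/3})$.*

**Theorem 2.2.** *For every $\delta\in(0,\gamma)$ there is $c_\delta>0$ with the following property. Let the thresholds be distinct and let $0\le a_n=o(n^{1/3})$. Consider any sequence of algorithms that make at most $\exp\{(\gamma-\delta)n^{1/3}\}$ calls to the one-sided oracle and return estimates $\tilde Z$ and $\tilde F$. Then there are finitely supported priors $\Pi_n$ on histograms under which, with probability tending to one,*
$$
\tilde Z/Z(y)\notin[e^{-a_n},e^{a_n}]\qquad\text{and}\qquad\|\tilde F-\bar F\|_n\ge c_\delta n^{-1/3}.
$$

By (2.1), an algorithm with this budget has a worst-case error for $\bar F$ of no smaller order than one that makes no calls at all.

## 3 Information in binary responses

### 3.1 The Gaussian limit

Take $h_1,\dots,h_K\in\mathcal M_r$ with probability weights $\alpha_1,\dots,\alpha_K$. For $h\in\mathcal M_r$, define
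$$
\Psi(h)=\mathrm{KL}\Big(G_h\,\Big\|\,\sum_k\alpha_kG_{h_k}\Big)
=-\mathbb E\log\sum_k\alpha_k\exp\Big\{\int(h_k-h)\,\mathrm dB-\tfrac12\|h_k-h\|_2^2\Big\}.\tag{3.1}
$$
The mutual information of this mixture is $I=\sum_k\alpha_k\Psi(h_k)$. The map $\lambda\mapsto\log\sum_k\alpha_ke^{\lambda_k}$ is 1-Lipschitz in the maximum norm, so $I$ is continuous in $h_1,\dots,h_K\in L_2[0,1]$.

**Lemma 3.1.** *For every $r>0$ there is a finite mixture with $\Psi(h)\le c(r)+1$ for all $h\in\mathcal M_r$.*

*Proof.* Let $h_1,\dots,h_K$ be a $1/r$-net of $\mathcal M_r$, which is compact in $L_2$. Choose weights that maximise $I$. The derivative of $I$ towards the point mass at $h_k$ is $\Psi(h_k)-I$, so $\Psi(h_k)\le I\le c(r)$ for every $k$. This is the usual optimality condition for channel capacity (Gallager, 1968).

In (3.1), the term $\int h\,\mathrm dB$ comes out of the logarithm and has mean zero. The remaining dependence on $h$ is through $\frac12\|h_k-h\|_2^2$, which is $r$-Lipschitz on $\mathcal M_r$. Hence $\Psi$ is $r$-Lipschitz, and the claim follows. □

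**Proposition 3.1.** *We have $\frac32\{\pi/(2e^2)\}^{1/3}\le\gamma\le\frac32\pi^{2/3}$.*

*Proof.* Let $h$ be constant on each of $k$ equal intervals, with levels uniformly distributed on $\{0\le v_1\le\dots\le v_k\le r\}$. The levels are observed with independent Gaussian errors of variance $k$. Adding independent noise does not decrease differential entropy, so
$$
I(h;Y)\ge\log(r^k/k!)-\tfrac k2\log(2\pi ek).
$$
For $r=e\sqrt{2\pi}\,k^{3/2}$, the right side is $3k/2+o(k)$. Also $I(h;Y)\le\mathbb E\Psi(h)\le c(r)+1$ by Lemma 3.1. Letting $k\to\infty$ gives the lower bound.

For the upper bound, comparison with the distribution whose $G_0$-density is proportional to $\sup_h\mathrm dG_h/\mathrm dG_0$ gives
$$
e^{c(r)}\le\mathbb E\sup_{h\in\mathcal M_r}\exp\Big\{\int h\,\mathrm dB-\tfrac12\|h\|_2^2\Big\}=\sum_{k\ge0}\Big(\frac r{\sqrt{2\pi}}\Big)^kV_k(\mathcal M_1).
$$
The equality is Tsirelson's formula, in which $V_k$ is the $k$th intrinsic volume (see Vitale, 1996). Gao and Vitale (2001) showed that $V_k(\mathcal M_1)=\pi^{k/2}/\{k!\,\Gamma(1+k/2)\}$. Since $\Gamma(1+k/2)\ge s^{k/2}e^{-s}$ for every $s>0$, the sum is at most $\exp(s+r/\sqrt{2s})$. Taking $s=r^{2/3}/2$ yields $c(r)\le\frac32r^{2/3}$. □

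### 3.2 Blocks of responses

We write success probabilities as $p=\sin^2(\phi/2)$ and call $\phi\in[0,\pi]$ the *angle* of $p$. Then $\mathrm dp/\mathrm d\phi=\{p(1-p)\}^{1/2}=\frac12\sin\phi$. Let $R_{a,h}$ be the mass function of $m$ independent Bernoulli variables with angles $a+h(i/m)/\sqrt m$, $i=1,\dots,m$.

**Lemma 3.2.** *Fix $r,\eta>0$ and a finite mixture on $\mathcal M_r$. Let $y\sim R_{a,h}$ and $\lambda_k=\log\{R_{a,h_k}(y)/R_{a,h}(y)\}$. As $m\to\infty$, each $\lambda_k$ has bounded second moment, and*
$$
\log\frac{R_{a,h}(y)}{\sum_k\alpha_kR_{a,h_k}(y)}
$$
*has mean $\Psi(h)+o(1)$ and bounded second moment. These statements hold uniformly over $h\in\mathcal M_r$ and over $a$ with $[a,a+r/\sqrt m]\subset[\eta,\pi-\eta]$.*

*Proof.* Let $p_i$ be the success probabilities under $R_{a,h}$, and put $d_{ki}=(h_k-h)(i/m)$. Taylor expansion gives
$$
\lambda_k=\sum_{i=1}^m\frac{y_i-p_i}{\sqrt{p_i(1-p_i)}}\Big\{\frac{d_{ki}}{\sqrt m}+O(m^{-1})\Big\}-\frac1{2m}\sum_{i=1}^md_{ki}^2+O(m^{-1/2}),
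$$
with uniform, nonrandom remainders. The functions $(h_k-h)(h_l-h)$ have uniformly bounded variation, so their Riemann sums converge uniformly. Thus the mean and covariance of $(\lambda_k)$ differ by $o(1)$ from those of the Gaussian vector of exponents in (3.1).

Any sequence of pairs $(a,h)$ has a subsequence along which these moments converge, and there the Lindeberg theorem applies. The variable in the statement is $-\log\sum_k\alpha_ke^{\lambda_k}$. It is a Lipschitz function of a vector with bounded second moment, so both claims about it follow. □

A cruder bound will cover blocks that are steep or close to the boundary.

**Lemma 3.3.** *There is a universal constant $C_0$ with the following property. Let $r\ge1$ and $m'\le m$, and fix a subinterval of $[0,\pi]$ of length at most $r/\sqrt m$. There is a mass function $Q$ on $\{0,1\}^{m'}$ such that*
$$
\mathbb E_{y\sim R}\{R(y)/Q(y)\}\le\exp(C_0r^{2/3})
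$$
*for every product $R$ of Bernoulli laws whose angles are nondecreasing and lie in that interval.*

*Proof.* Under any probability measure, the monotone $[0,1]$-valued functions can be covered by at most $\exp(C/\varepsilon)$ brackets of $L_2$-size $\varepsilon$, with $C$ universal (van der Vaart and Wellner, 1996, Theorem 2.7.5). So the angle sequences are covered by that many brackets $[l,u]$ with $0\le l_i\le u_i\le\pi$ and $\sum_i(u_i-l_i)^2\le\varepsilon^2r^2$.

Let $p_i'$ have angle $\psi_i=(l_i+u_i)/2$. By concavity, $\sin\phi\le2\sin\psi_i$ for all $\phi\in[l_i,u_i]$. Therefore any $p_i$ with angle in $[l_i,u_i]$ satisfies
$$
(p_i-p_i')^2\le\tfrac14(u_i-l_i)^2\sin^2\psi_i=(u_i-l_i)^2p_i'(1-p_i').
$$
If $R'$ is the product law with probabilities $p_i'$, this gives
$$
\mathbb E_R(R/R')\le\prod_i\{1+(u_i-l_i)^2\}\le e^{\varepsilon^2r^2}.
$$
Let $Q$ be the uniform mixture of the laws $R'$ over all brackets, and take $\varepsilon=r^{-2/3}$. □

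### 3.3 A bound for all distributions

**Proposition 3.2.** *For every $\delta>0$ there are mass functions $Q_n$ on $\{0,1\}^n$ such that, uniformly over cdfs $F$ and thresholds,*
$$
\mathbb P\Big\{\log\frac{L(F;y)}{Q_n(y)}>(\gamma+\delta)n^{1/3}\;\Big|\;F\Big\}\to0 .
$$

*Proof.* Fix $A,H\ge1$ and $\eta\in(0,1)$. Split the indices into $N=\lceil n/m\rceil$ consecutive blocks of length $m=\lceil An^{2/3}\rceil$, the last possibly shorter. Then $N\sim n^{1/3}/A$ and $\sqrt m/N\to A^{3/2}$.

Let $z_0=0$, and let $z_j$ be the integer part of $\sqrt m$ times the angle of $F$ at the last threshold of block $j$. We call $(z_1,\dots,z_N)$ the *profile* of $F$. The number of profiles is at most
$$
\binom{\lfloor\pi\sqrt m\rfloor+N}{N}\le\{e(1+\pi\sqrt m/N)\}^N.\tag{3.2}
$$
The angles in block $j$ lie in $[z_{j-1}/\sqrt m,(z_j+1)/\sqrt m]$. This interval has length $r_j/\sqrt m$, where $r_j=z_j-z_{j-1}+1$, and $\sum_jr_j\le\pi\sqrt m+N$.

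Call block $j$ *regular* if it has full length, $r_j\le H$, and its interval is contained in $[\eta,\pi-\eta]$. To a regular block assign the mass function $\sum_k\alpha_kR_{a,h_k}$, with $a=z_{j-1}/\sqrt m$ and the mixture from Lemma 3.1 for $r_j$. To any other block assign the mass function from Lemma 3.3. The product over blocks depends only on the profile. Let $Q_n$ be the uniform mixture of these products over profiles.

Then $\log(L/Q_n)$ is at most the logarithm of (3.2) plus a sum of independent log likelihood ratios, one for each block. The regular blocks involve only finitely many mixtures. By Lemmas 3.1 and 3.2 and Chebyshev's inequality, with probability $1-O(1/N)$ they contribute at most
$$
\gamma_0\sum_jr_j^{2/3}+2N\le\gamma_0N^{1/3}(\pi\sqrt m+N)^{2/3}+2N.
$$

By Lemma 3.3 and Markov's inequality, with probability at least $1-1/n$ the other blocks contribute at most $C_0\sum r_j^{2/3}+\log n$, where the sum runs over those blocks. There are three kinds.

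- Blocks with $r_j>H$ add at most $H^{-1/3}(\pi\sqrt m+N)$ to the sum.
- Blocks with $r_j\le H$ whose intervals leave $[\eta,\pi-\eta]$ have $\sum r_j\le2\eta\sqrt m+2H+N$. They add at most $N^{1/3}(2\eta\sqrt m+2H+N)^{2/3}$.
- A short last block with $r_j\le H$ adds at most $H^{2/3}$.

Hence, with probability tending to one uniformly, $n^{-1/3}\log(L/Q_n)$ is at most
$$
\gamma_0(\pi+A^{-3/2})^{2/3}+\frac{3+\log(1+\pi A^{3/2})}{A}+C_0\Big\{\frac{\pi\sqrt A+1}{H^{1/3}}+(2\eta+A^{-3/2})^{2/3}\Big\}+o(1).
$$
Choose $A$ large and $\eta$ small, and then $H$ large. □

### 3.4 A prior that nearly attains the bound

Let the thresholds be distinct, and fix $\delta\in(0,\gamma)$. Choose $r>0$, a finite mixture $(\alpha_k,h_k)$ on $\mathcal M_r$ with mutual information $I$, and $\eta\in(0,1)$, such that
$$
(\pi-3\eta)^{2/3}I/r^{2/3}>\gamma-\delta/4.\tag{3.3}
$$
By continuity of $I$, we may take each $h_k$ to be piecewise linear and strictly increasing, with $h_k(0)=0$ and $h_k(1)=r$. We may also take the $h_k$ distinct and the weights positive. There are at least two of them, since $I>0$. Put
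$$
N=\big\lfloor\{(\pi-3\eta)^2n/r^2\}^{1/3}\big\rfloor,\qquad b=\lceil n^{1/4}\rceil,\qquad m=b\Big\lfloor\frac{n-1}{Nb}\Big\rfloor .
$$
The divisibility of $m$ by $b$ will be used in Section 5.

Let $\kappa=(k_1,\dots,k_N)$ consist of independent *labels* with law $(\alpha_k)$. Define a histogram with cdf $F^\kappa$ as follows. The angle of $F^\kappa(t_1)$ is $\eta$. For $1\le j\le N$ and $1\le i\le m$, the angle of $F^\kappa(t_{1+(j-1)m+i})$ is
$$
\eta+\{(j-1)r+h_{k_j}(i/m)\}/\sqrt m .
$$
These $m$ indices form block $j$. Finally, $F^\kappa$ is constant from $t_{Nm+1}$ to $t_n$. Since $Nr/\sqrt m\to\pi-3\eta$, all angles lie in $[\eta,\pi-\eta]$ for large $n$.

**Proposition 3.3.** *Let $y$ be generated from $F^\kappa$, and let $Z^\circ$ be its marginal mass function.*

*(a) With probability tending to one, $L(F^\kappa;y)\ge\exp\{(\gamma-\delta/4)n^{1/3}\}Z^\circ(y)$.*

*(b) There is $c>0$ such that $\mathbb P(\|\tilde F-F^\kappa\|_n\ge cn^{-1/3})\to1$ for any $\tilde F$ that is conditionally independent of $\kappa$ given $y$.*

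*Proof.* The responses outside the blocks are independent of $\kappa$. So $\log(L/Z^\circ)$ is a sum of $N$ independent terms. By Lemma 3.2, each has mean $I+o(1)$ and bounded variance. Chebyshev's inequality and (3.3) prove (a).

The second moment bound on the $\lambda_k$ in Lemma 3.2 gives a constant $c_1>0$ such that, in each block, with probability at least $1/2$ every label has conditional probability at least $c_1$ given $y$. These events are determined by $y$ and are independent across blocks. With probability tending to one, at least $N/3$ of them occur.

In each block, the vectors of success probabilities for labels 1 and 2 are at squared Euclidean distance at least $4c_2$, for a constant $c_2>0$. So $\tilde F$ is at squared distance at least $c_2$ from one of them. Given $y$ and $\tilde F$, the labels are independent. Each of the blocks just found therefore contributes at least $c_2$ to $n\|\tilde F-F^\kappa\|_n^2$ with probability at least $c_1$, independently. With probability tending to one, the total is at least $c_1c_2N/6$. As $N$ is of order $n^{1/3}$, this proves (b). □

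## 4 Permutation counting

### 4.1 The upper bound

We first compare the permutation weight with the likelihood. Han and Niles-Weed (2024) prove related comparisons between permutation mixtures and product measures. The short argument below is in the spirit of information-theoretic proofs of finite de Finetti theorems (Gavalakis and Kontoyiannis, 2021).

Given $P$ and the multiset of latent values, $x$ is a uniformly random arrangement of that multiset. Thus $W(x;\cdot)$ is the conditional mass function of the responses given $P$ and the multiset.

**Lemma 4.1.** *For every $P$, if $y$ is generated from the latent sample $x$, then*
$$
\mathbb E\Big[\log\frac{W(x;y)}{L(F;y)}\;\Big|\;P\Big]\le\log(n+1).
$$

*Proof.* Condition on $P$, and let $S_i$ be the multiset $\{x_i,\dots,x_n\}$. The expectation equals $I(y;S_1)$. Write $\mathcal H$ for Shannon entropy. The responses are independent, and $y_1,\dots,y_{i-1}$ are functions of $x_1,\dots,x_{i-1}$. By the chain rule,
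$$
I(y;S_1)\le\sum_i\{\mathcal H(y_i)-\mathcal H(y_i\mid S_1,x_1,\dots,x_{i-1})\}=\sum_iI(y_i;S_i).
$$
The equality holds because, given $x_1,\dots,x_{i-1}$, the multisets $S_1$ and $S_i$ determine each other, and $x_1,\dots,x_{i-1}$ are independent of $(y_i,S_i)$.

Put $k=n-i+1$ and $p=F(t_i)$. If $p\in\{0,1\}$, the $i$th term vanishes. Otherwise, given $S_i$, the response $y_i$ is Bernoulli with parameter $\hat p$, where $k\hat p\sim\text{Binomial}(k,p)$. Using $\mathrm{KL}\le\log(1+\chi^2)$ and Jensen's inequality,
$$
I(y_i;S_i)\le\log\Big\{1+\frac{\mathbb E(\hat p-p)^2}{p(1-p)}\Big\}=\log\Big(1+\frac1k\Big).
$$
The sum over $k=1,\dots,n$ is $\log(n+1)$. □

*Proof of Theorem 2.1.* Let $\rho(x,y)=W(x;y)/Z(y)$. With $Q_n$ from Proposition 3.2 for $\delta/4$, write
$$
\log\rho=\log\frac WL+\log\frac L{Q_n}+\log\frac{Q_n}Z .
$$
Under the model, $\mathbb E(L/W)\le1$, so the negative part of the first term has mean at most 1. By Lemma 4.1, its positive part has mean at most $1+\log(n+1)$. Also $\mathbb E(Q_n/Z)\le1$. Markov's inequality and Proposition 3.2 now give
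$$
\varepsilon_n:=\mathbb P\{\rho(x,y)>M\}\to0,\qquad\text{where } M=\exp\{(\gamma+\delta/2)n^{1/3}\}.
$$

We finish with the truncation argument of Chatterjee and Diaconis (2018). Put $\rho_s=\rho(x^{(s)},y)$. For any integrable $f$ that is symmetric in the latent values,
$$
\mathbb E[\rho_sf(P^{(s)},x^{(s)},y)\mid y]=\mathbb E[f(P,x,y)\mid y].\tag{4.1}
$$
Let $g=g(P,y)$ be square integrable, and split $\rho_sg(P^{(s)},y)$ according to whether $\rho_s\le M$. By (4.1), the first part has second moment at most $M\,\mathbb E\|g\|^2$. By (4.1) and the Cauchy–Schwarz inequality, the second part has expected norm at most $(\varepsilon_n\mathbb E\|g\|^2)^{1/2}$. The draws are independent given $y$, so
$$
\mathbb E\Big\|\frac1T\sum_s\rho_sg(P^{(s)},y)-\mathbb E[g\mid y]\Big\|\le(\mathbb E\|g\|^2)^{1/2}\big\{(M/T)^{1/2}+2\varepsilon_n^{1/2}\big\}.
$$
The factor in braces tends to zero. Taking $g=1$ gives $\hat Z_T/Z(y)\to1$. Taking $g=\theta-\mathbb E[\theta\mid y]$ and dividing by $\hat Z_T/Z(y)$ gives the claim for $\hat\theta_T$. The last assertion follows from (2.1). □

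### 4.2 Quantile pyramids

A prior used in practice already comes close to the worst case. In the Beta quantile pyramid on $[0,1]$ (Hjort and Walker, 2009), each new dyadic quantile at level $l$ divides the gap between its two neighbours in the proportions $V$ and $1-V$. The variables $V$ are independent and $\text{Beta}(\beta_l/2,\beta_l/2)$. We take $\beta_l=cl^3$ for a fixed $c>0$. Christensen (2024) uses $c=2.5$.

**Proposition 4.1.** *For this prior and $t_i=i/(n+1)$, if $T\le\exp\{n^{1/3}/(\log n)^6\}$, then $\hat Z_T/Z(y)\to0$ in probability.*

*Proof.* Choose the level $l$ so that $k=2^{l-1}$ lies between $n^{1/3}/(\log n)^4$ and twice that number. For $j=1,\dots,k$, let $\Delta_j$ be the increment of $F^{-1}$ over $[(j-1)/k,j/k]$. Let $U_j$ be the integral of $F^{-1}$ over this interval, and let $V_j$ be the level $l$ variable that divides it. Then
$$
\mathbb E\sum_j\Delta_j^2=\prod_{i<l}\frac12\Big(1+\frac1{\beta_i+1}\Big)\le\frac Ck .
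$$
Given all variables outside level $l$, the integral $U_j$ is an affine function of $V_j$. Its slope is $s_j/(2k)$, where $s_j=\Delta_j(1+\xi_j-\xi_j')$. Here $\xi_j,\xi_j'\in[0,1]$ are the integrals of the two subpyramids, each rescaled to the unit square. They are identically distributed, and are independent of each other and of the increments. It follows that the event
$$
\mathcal G=\Big\{\sum_js_j\ge\tfrac12,\ \ \sum_js_j^2\le\frac{\log n}k\Big\}
$$
has probability tending to one. It does not depend on level $l$. On $\mathcal G$, the Cauchy–Schwarz inequality shows that at least $d=\lceil k/(16\log n)\rceil$ of the $s_j$ are at least $1/(4k)$.

Averaging the responses within $\lceil n^{1/3}\rceil$ equal bins gives an estimator $F_y$ with $\mathbb E\|F_y-F\|_1\le Cn^{-1/3}$. Put $\varepsilon=n^{-1/3}\log n$ and
$$
\mathcal S(y)=\mathcal G\cap\{F:\|F-F_y\|_1\le\varepsilon/2\}.
$$
Then $\Pi(\mathcal S(y)\mid y)\to1$ in probability.

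We next bound the prior mass of $\mathcal S(y)$. Its $L_1$ diameter is at most $\varepsilon$, and the $L_1$ distance between two cdfs equals that between their quantile functions. So, given the variables outside level $l$, membership of $\mathcal S(y)$ confines $d$ specified variables $V_j$ to an $\ell_1$ ball of radius $8k^2\varepsilon$. This ball has volume at most $(16ek^2\varepsilon/d)^d$, and each $V_j$ has density at most $C(\log n)^{3/2}$. Hence, for large $n$,
$$
\Pi(\mathcal S(y))\le\{C(\log n)^{-1/2}\}^d\le e^{-d}.
$$
Since $Te^{-d}\to0$, with probability tending to one no draw falls in $\mathcal S(y)$. By (4.1), the contribution to $\hat Z_T/Z(y)$ from draws outside $\mathcal S(y)$ has conditional mean $1-\Pi(\mathcal S(y)\mid y)$, which tends to zero in probability. □

Together with Theorem 2.1, this shows that permutation counting needs $\exp\{n^{1/3+o(1)}\}$ simulations for this prior.

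## 5 The lower bound

We keep the construction and notation of Section 3.4.

### 5.1 Keys and decoys

Call the cells $E_2,\dots,E_{Nm+1}$ *active*. Under $F^\kappa$, the mass of each active cell lies between two positive constant multiples of $m^{-3/2}$, and depends only on the label of its block. The masses of $E_1$ and $E_{n+1}$ do not depend on $\kappa$. All other cells have mass zero.

Divide the active cells of each block into *groups* of $b$ consecutive cells. There are $\Delta=O(b/n)$ and a constant $\Lambda\ge1$ such that every group has mass in $[\Delta,\Lambda\Delta]$ for every $\kappa$.

A *key* $\sigma$ selects one cell from each group. A random key makes these selections independently and uniformly. Let $P^{\kappa,\sigma}$, with cdf $F^{\kappa,\sigma}$, be the histogram obtained from $F^\kappa$ by moving the mass of each group into its selected cell. The responses are almost unaffected by the key. Indeed, all success probabilities are bounded away from 0 and 1, so
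$$
\sup_t|F^{\kappa,\sigma}(t)-F^\kappa(t)|\le Cb/n,\qquad 
\mathrm{KL}\{L(F^{\kappa,\sigma};\cdot)\,\|\,L(F^\kappa;\cdot)\}\le Cb^2/n\to0.\tag{5.1}
$$

**Definition 5.1.** Draw $P^{\kappa,\sigma}$ with random labels and a random key. Retain each group independently with probability $1/(4\Lambda)$. Let $D^+$ be the law of the histogram obtained by moving the mass of all other groups to $E_{n+1}$. Define $D^-$ in the same way with $E_1$ in place of $E_{n+1}$. The *decoy prior* $D$ is the equally weighted mixture of $D^+$, $D^-$ and the point mass at $\mu$.

The last component ensures that $\int\ell_q\,\mathrm dD>0$ for every query.

**Lemma 5.1.** *Let $\Gamma=4\Lambda/\min_k\alpha_k$. For every one-sided query $q$, every $\kappa$ and every $M\ge1$, a random key satisfies*
$$
\mathbb E_\sigma\min\Big\{1,\frac{\ell_q(P^{\kappa,\sigma})}{M\int\ell_q\,\mathrm dD}\Big\}\le6M^{-1+\log\Gamma/\log b}.
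$$

*Proof.* Suppose that the censored observations in $q$ are right censored. The other case follows by using $D^-$ and reading the cells from right to left.

If two cells of one group contain exact observations, then $\ell_q(P^{\kappa,\sigma})=0$ for every key. Otherwise, call a group *touched* if it contains an exact observation, and let $u$ be the number of touched groups. The likelihood vanishes unless the key selects the observed cell in each touched group, which has probability $b^{-u}$. Fix a key $\sigma$ that does so.

Draw $P'\sim D^+$, with cdf $F'$. Let $K_j$ be the number of retained groups among the first $j$ untouched groups. Consider the following two events.

1. Each block containing a touched group has the same label as in $\kappa$. Each touched group is retained and has the same selected cell as in $\sigma$.
2. $K_j<j/(2\Lambda)$ for every $j\ge1$.

They are independent. The first has probability at least $(\Gamma b)^{-u}$. The averages $K_j/j$ form a nonnegative reverse martingale with mean $1/(4\Lambda)$. By the maximal inequality, the second event has probability at least $1/2$.

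Suppose that both occur. Then $P'$ and $P^{\kappa,\sigma}$ agree on $E_1$ and on the touched groups, and $P'$ gives at least as much mass to $E_{n+1}$. So each exact observation has at least as high a density under $P'$.

We claim that also $F'\le F^{\kappa,\sigma}$. Both distributions are histograms, so it suffices to check this at a threshold $t_i$. Suppose that $j$ untouched groups meet $[0,t_i]$. If $j=0$, the two cdfs agree there. Otherwise, these groups contribute at most $K_j\Lambda\Delta$ to $F'(t_i)$ and at least $(j-1)\Delta$ to $F^{\kappa,\sigma}(t_i)$. The second event gives $K_1=0$, and $K_j\Lambda<j/2\le j-1$ for $j\ge2$. This proves the claim.

Every right censored observation is therefore at least as probable under $P'$. Thus $\ell_q(P')\ge\ell_q(P^{\kappa,\sigma})$ when both events occur, and
$$
\int\ell_q\,\mathrm dD\ge\tfrac16(\Gamma b)^{-u}\,\ell_q(P^{\kappa,\sigma}).
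$$
The expectation in the lemma is consequently at most $\min\{b^{-u},6\Gamma^u/M\}$. Use the first bound if $u\ge\log M/\log b$, and the second otherwise. □

Since $b\to\infty$, the bound is $6M^{-1+o(1)}$. Thus an atom of prior mass $1/M$ is hardly easier to reach by a one-sided query than by prior sampling, even for an algorithm that knows its labels. This is why the constant $\gamma$ survives.

### 5.2 Proof of Theorem 2.2

We construct a random prior and show that, averaged over it, the probability of the conclusion tends to one. For each $n$, some realisation does at least as well as the average, and we take it as $\Pi_n$.

*The prior.* Choose integers $J\to\infty$ with $J(a_n+1)=o(n^{1/3})$. For $j=1,\dots,J$, put
$$
M_j=\big\lceil e^{(\gamma-\delta/2)n^{1/3}}\big\rceil\,\lceil3e^{2a_n}\rceil^{j-1},\qquad \omega_j=\frac{1-1/n}{JM_j}.
$$
Uniformly in $j$, both $\log M_j$ and $-\log\omega_j$ equal $(\gamma-\delta/2+o(1))n^{1/3}$. Draw $J$ lists of histograms $P^{\kappa,\sigma}$, the $j$th of length $M_j$, with all labels and keys independent. Let $\Pi$ be $D/n$ plus, for each $j$, a point mass of weight $\omega_j$ at each entry of list $j$. This is a finitely supported probability measure.

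With probability $1-1/n$, the data come from a uniformly chosen entry of a uniformly chosen list $j^*$. We may assume that this happens. By symmetry, we may take that entry to be the first in its list.

Call the first entries of the $J$ lists *hidden*, and let $\Pi^0$ be the measure $\Pi$ with their contributions removed. We generate the hidden entries by drawing independent pairs $(\kappa_1,\sigma_1),\dots,(\kappa_J,\sigma_J)$. The first goes to list $j^*$, and the others go to the remaining lists in order. The data are then generated from $F^*=F^{\kappa_1,\sigma_1}$.

By (5.1), generating $y$ from $F^{\kappa_1}$ instead changes the law of the whole experiment by $o(1)$ in total variation. We make this change. The data are now independent of all keys.

*The algorithm does not detect the hidden entries.* Let the *reference run* be a run of the algorithm in which the oracle uses $\Pi^0$. Definition 2.1 applies to this subprobability measure as it stands. For a query $q$, put
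$$
\varrho_q=\frac{\int\ell_q\,\mathrm d(\Pi-\Pi^0)}{\int\ell_q\,\mathrm d\Pi^0}\le\frac n{M_1}\sum_{j=1}^J\frac{\ell_q(P^{\kappa_j,\sigma_j})}{\int\ell_q\,\mathrm dD}.
$$
The two oracles' posterior draws are within $\varrho_q$ in total variation. Their noisy values of $\log Z_q$ are within $\log(1+\varrho_q)/(2\tau)$. Their answers can therefore be coupled to differ with probability at most $\min\{1,2\varrho_q/\tau\}$.

Couple the actual run and the reference run in this way until they first differ. The probability that they ever differ is at most the expected sum of $\min\{1,2\varrho_q/\tau\}$ over the queries of the reference run. The hidden keys are independent of these queries and the hidden labels jointly. So Lemma 5.1 applies to each query and each hidden entry, with $M=\tau M_1/(2n)$. The probability that the runs differ is thus at most
$$
6J\,e^{(\gamma-\delta)n^{1/3}}M^{-1+\log\Gamma/\log b}=\exp\{-(\delta/2+o(1))n^{1/3}\}.
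$$
It remains to prove the conclusion for the outputs $\tilde Z$ and $\tilde F$ of the reference run. These are functions of $y$, $\Pi^0$ and independent randomness.

*The true entry dominates the posterior.* Write
$$
Z(y)=\omega_{j^*}L(F^*;y)+Z'(y).
$$
The function $Z'$ is a random subprobability mass function, independent of $y$. The marginal mass function of $y$ is $Z^\circ$, so $\mathbb E\{Z'(y)/Z^\circ(y)\}\le1$. Hence $Z'(y)\le nZ^\circ(y)$ with probability tending to one.

By (5.1) and Pinsker's inequality, $L(F^*;y)\ge\frac12L(F^{\kappa_1};y)$ with probability tending to one. Proposition 3.3(a) then shows that, with probability tending to one,
$$
Z'(y)\le e^{-\delta n^{1/3}/5}\,\omega_{j^*}L(F^*;y).\tag{5.2}
$$

*The marginal likelihood.* On the event (5.2), the relation $\tilde Z/Z(y)\in[e^{-a_n},e^{a_n}]$ implies
$$
\tilde Z/L(F^*;y)\in[e^{-a_n}\omega_{j^*},\,2e^{a_n}\omega_{j^*}].
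$$
The $J$ possible intervals on the right are disjoint, and the left side is independent of the uniform index $j^*$. The relation therefore has probability at most $1/J+o(1)$, which tends to zero.

*The posterior mean.* On the event (5.2), the posterior puts mass at least $1-e^{-\delta n^{1/3}/5}$ on $F^*$. By (5.1),
$$
\|\bar F-F^{\kappa_1}\|_n\le e^{-\delta n^{1/3}/5}+Cb/n=o(n^{-1/3}).
$$
The output $\tilde F$ is conditionally independent of $\kappa_1$ given $y$. By Proposition 3.3(b), $\|\tilde F-\bar F\|_n\ge\frac c2n^{-1/3}$ with probability tending to one. The constant $c$ depends only on the choices made in (3.3), and hence only on $\delta$. □

## 6 Discussion

Theorems 2.1 and 2.2 show that permutation counting has the best possible worst-case exponent among algorithms that access the prior through a one-sided oracle. Exact likelihood evaluation, adaptive choice of queries and exact posterior simulation for one-sided data all leave the constant $\gamma$ unchanged. An improvement in the exponent must therefore restrict the class of priors or use further information about the prior, such as its conditional independence structure.

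The results have several limitations. The priors in Theorem 2.2 are constructed for the purpose, so the theorem does not rule out fast algorithms for any particular model. Proposition 4.1 concerns permutation counting only. Theorem 2.1 is a statement about data generated by the model, and gives no guarantee under conflict between prior and data. It allows repeated thresholds, whereas the lower bound requires distinct ones. All statements are asymptotic, and factors of size $\exp\{o(n^{1/3})\}$ may matter a great deal at practical sample sizes.

We have not determined $\gamma$ beyond the bounds of Proposition 3.1. Its value depends only on the capacity of the white noise channel with monotone input. It would also be of interest to find the corresponding constant for interval censored and polychotomous responses. For these, the cost of a single weight is a separate question, studied for permanents with interval restrictions by Dyer et al. (2017) and Liu and Meng (2026).
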